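# AUDITING RECTANGULARIZATION AT THE OPTIMAL HORIZON RATE: FACE-PEELING CERTIFICATES FOR SHARED TRANSITION UNCERTAINTY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Tying the transition rows of a robust MDP to shared factors lowers a policy's worst-case loss. The Global-Balance certificate estimates this gain within a factor $\chi^{H-1}$, where $H$ is the horizon and $\chi$ bounds the ratio of endpoint transition probabilities. We give a certificate that is never smaller and uses $O(F^2H/\varepsilon)$ Bellman passes for $F$ continuous factors. For one factor, it is accurate within $1+\varepsilon$ at every horizon, with no overlap assumption. For any number of factors, it is accurate within $(1+\varepsilon)F\big(\frac{1+\chi}{2}\big)^{H-1}$. Unless P = NP, no polynomial-time certificate has a base below $(1+\chi)/2$, even with a polynomial prefactor. Under the same assumption, a base below $\chi$ is impossible for binary factors, and impossible without some dependence on $F$. A mixed-integer program of polynomial size carries the new guarantees over to budgeted selection.

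## 1 INTRODUCTION

In a robust MDP, nature picks the transition model that is worst for the controller. If nature picks each transition row separately, Bellman recursion finds the worst case (Iyengar, 2005; Nilim & El Ghaoui, 2005). If several rows depend on one physical factor, separate choices overstate the loss. The amount removed by tying a set $K$ of row blocks back to their factors is the *recoupling gain* $G(K)$.

Anonymous (2027) bounds this gain from below by the Global-Balance certificate $\mathcal L(K)$. The accuracy result of that paper, its Theorem 7, gives $G(K)\le\chi^{H-1}\mathcal L(K)$ under an overlap condition. It is stated for one factor, and its proof extends to several. With many factors, exact evaluation is NP-hard, so certificates matter most in that case. We ask: *How accurately can any polynomial-time certificate track the recoupling gain?*

The paper makes three contributions:

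- A **stronger certificate** (Theorem 3). It replaces $\chi^{H-1}$ by $1+\varepsilon$ for one factor. For arbitrarily many factors, it lowers the exponential base from $\chi$ to $(1+\chi)/2$, with a prefactor linear in their number.
- A **selection program** with the same guarantees (Proposition 4).
- **Matching limits** (Proposition 5 and Theorem 6). Global Balance itself cannot beat $\chi^{H-1}$. Unless P = NP, the optimal polynomial-time base is $(1+\chi)/2$ for continuous factors and $\chi$ for binary factors.

The main idea is to evaluate a rectangular relaxation on the $2F$ faces of a parameter box. A face on which the gain is large can be discarded. If the gain is small on every face, the $2F$ relaxed solutions merge into one coherent model whose defect is controlled.

## 2 Related Work

**Rectangular and coupled uncertainty.** Policy evaluation under general coupled uncertainty is hard (Wiesemann et al., 2013). The closest work is Anonymous (2027), from which we take the model, the defect identity, and the compensated-chain gadget of Appendix B. Its overlap theorem is the only earlier multiplicative guarantee for the recoupling gain that we know.

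**Parameter lifting and probing.** Our relaxation on a box is parameter lifting (Quatmann et al., 2016; Heck et al., 2025). It is usually refined by splitting, which can produce exponentially many regions. Anonymous (2027) uses such splitting in a one-factor numerical check. Deleting a value after a failed probe is known as shaving (Martin & Shmoys, 1996) or singleton arc consistency (Debruyne & Bessière, 1997). Combining the witnesses of several probes appears in the algebraic theory of these methods (Bodirsky & Chen, 2010; Chen et al., 2013). Our deletion order resembles that of Matula & Beck (1983). The new ingredient is the quantitative merging inequality of Lemma 1.

**Hardness of approximation.** Our first reduction adapts the minimal-set argument of Austrin et al. (2017). The second composes a test based on repeated random thinning with Unique Games, following the template of Khot et al. (2007). It uses a stability theorem of Mossel et al. (2010) and the recent proof of Khot's Unique Games Conjecture (OpenAI, 2026).

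## 3 Preliminaries

**Finite-horizon MDP and shared factors.** Fix a finite layered MDP with horizon $H\ge2$, initial law $d_0$, Markov policy $\pi$, one-step losses and terminal loss $r_H$. Each row $x=(h,s,a)\in\mathcal X$, where $0\le h<H$, has a loss vector $r_x$ and endpoint distributions $P_x^0,P_x^1$. Put $P_x^t=(1-t)P_x^0+tP_x^1$. An *array* $z\in[0,1]^{\mathcal X}$ uses $P_x^{z_x}$ at row $x$. Its expected loss is $J(z)$, and $d_x^z$ is its probability of visiting $x$.

The selectable blocks are disjoint sets of rows, divided into pools $\mathcal B_1,\dots,\mathcal B_F$. For a set $K$ of blocks, let $R_f$ be the possibly empty union of the selected blocks in pool $f$. An array is *coherent* if, for some $\theta\in[0,1]^F$, it equals $\theta_f$ on each $R_f$. Define

$$\overline W=\max_zJ(z),\qquad D(z)=\overline W-J(z),\qquad G(K)=\min_{z\text{ coherent}}D(z).$$

The binary gain $G^{\rm bin}(K)$ restricts this minimum to $\{0,1\}$-valued arrays. In complexity statements, all inputs are explicit and rational.

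**Defects and Global Balance.** Let $\overline V$ be the released value function:

$$\overline V_H=r_H,\qquad \overline V_h(s)=\sum_a\pi_h(a\mid s)\max_{e\in\{0,1\}}(P^e_{hsa})^\top(r_{hsa}+\overline V_{h+1}).$$

Put $\beta_x=(P_x^1-P_x^0)^\top(r_x+\overline V_{h+1})$ and $\delta_x(t)=(1-t)[\beta_x]_++t[-\beta_x]_+$. Under $z$, the expectation of $\overline V_h(s_h)-r_h-\overline V_{h+1}(s_{h+1})$ is the sum of $d_x^z\delta_x(z_x)$ over the rows of stage $h$. Adding over stages gives the identity of Anonymous (2027):

$$D(z)=\sum_xd_x^z\,\delta_x(z_x).\tag{1}$$

Each $d_x^z$ is a sum over trajectory prefixes. Each summand is a nonnegative constant times at most $H-1$ transition probabilities. Replacing every such probability by the smaller of its two endpoint values defines $\lambda_x\le d_x^z$. Global Balance is

$$\mathcal L(K)=\min_{z\text{ coherent}}\sum_x\lambda_x\delta_x(z_x)=\sum_f\min\Big\{\sum_{x\in R_f}\lambda_x[\beta_x]_+,\ \sum_{x\in R_f}\lambda_x[-\beta_x]_+\Big\}.\tag{2}$$

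**Overlap.** The overlap condition with parameter $\chi\ge1$ is

$$\max_eP_x^e(s')\le\chi\min_eP_x^e(s')\qquad\text{for all }x,s'.\tag{3}$$

It implies $d_x^z\le\chi^{H-1}\lambda_x$. The minimum in (2) is attained at a binary array, so (1) yields the earlier sandwich for every $F$:

$$\mathcal L(K)\le G(K)\le G^{\rm bin}(K)\le\chi^{H-1}\mathcal L(K).\tag{4}$$

Throughout, $\kappa=(1+\chi)/2$.

## 4 Certifying the Recoupling Gain from Faces

We first show that the faces of any box bound the gain from above. We then find a box whose faces also bound it from below.

### 4.1 Merging face probes

For a box $Q=\prod_f[\theta_f^-,\theta_f^+]\subseteq[0,1]^F$, let $I_x(Q)=[\theta_f^-,\theta_f^+]$ if $x\in R_f$, and $I_x(Q)=[0,1]$ for all other rows. The *probe value* of $Q$ is

$$\Phi(Q)=\min\{D(z):z_x\in I_x(Q)\text{ for all }x\}.$$

The rows are now independent. By (1), $\Phi(Q)=d_0^\top V_0$, where $V_H=0$ and

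$$v_x=\min_{t\in I_x(Q)}\big\{\delta_x(t)+(P_x^t)^\top V_{h+1}\big\},\qquad V_h(s)=\sum_a\pi_h(a\mid s)v_{hsa}.\tag{5}$$

Each minimum is attained at an end of its interval, so this is one Bellman pass. The *faces* $Q^{f,-}$ and $Q^{f,+}$ replace the $f$th interval by $\{\theta_f^-\}$ and $\{\theta_f^+\}$. We count both even when they coincide.

**Lemma 1 (Midpoint merging).** *Under (3), every box $Q$ satisfies*

$$G(K)\le\frac{\kappa^{H-1}}2\sum_{f=1}^F\big[\Phi(Q^{f,-})+\Phi(Q^{f,+})\big].\tag{6}$$

### 4.2 From face probes to a computable certificate

Fix $0<\varepsilon\le1$. Let $N=\lceil4H/\varepsilon\rceil$ and $\Theta=\{0,1/N,\dots,1\}$. This grid approximates the gain in relative terms, however small the gain is.

**Lemma 2 (Relative grid).** *Some coherent $z\in\Theta^{\mathcal X}$ has $D(z)\le(1+\varepsilon)G(K)$. Condition (3) is not needed.*

*Face peeling* starts from $Q=[0,1]^F$ and repeats the following round.

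1. Probe the $2F$ faces of $Q$. Choose a face of largest value and record that value.
2. If the chosen face is all of $Q$, stop. Otherwise move that end of its interval inward by $1/N$.

Let $M(K)$ be the smallest recorded value, and set

$$\mathcal L^\sharp(K)=\max\Big\{\mathcal L(K),\ \frac{M(K)}{1+\varepsilon}\Big\}.$$

**Theorem 3 (Face-peeling sandwich).** *For every $K$, the certificate $\mathcal L^\sharp(K)$ is computed with $O(F^2H/\varepsilon)$ Bellman passes and satisfies*

$$\mathcal L(K)\le\mathcal L^\sharp(K)\le G(K).$$

*(i) If $F=1$, then $G(K)\le(1+\varepsilon)\mathcal L^\sharp(K)$, with no overlap or common-support assumption.*

*(ii) For every $F$, condition (3) implies*

$$G(K)\le\min\Big\{\chi^{H-1},\ (1+\varepsilon)F\Big(\frac{1+\chi}2\Big)^{H-1}\Big\}\,\mathcal L^\sharp(K).\tag{7}$$

For one factor, peeling amounts to a grid search. The main content is part (ii), which avoids enumerating the $(N+1)^F$ grid points. For $\chi>1$, the second term of (7) is the smaller once $H-1>\log((1+\varepsilon)F)/\log(\chi/\kappa)$. Beyond that horizon, the improvement over (4) grows exponentially.

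## 5 Dependency Selection and Optimality

### 5.1 Selecting blocks for one or several policies

Consider finitely many policies $j$ with gains $G_j$ and weights $\omega_j>0$. We seek at most $k$ blocks maximizing $\sum_j\omega_jG_j(K)$. The program below chooses the blocks together with a deletion order for each policy.

Let $y_B\in\{0,1\}$ select block $B$, with $\sum_By_B\le k$. Each policy has its own copy of the remaining variables, and we omit the index $j$. For $1\le m\le F(N+1)$ and $t\in\Theta$, the binary variable $e_{mft}$ says that round $m$ deletes value $t$ of factor $f$. The variables $o_{mxt}$, $v_{mx}$ and $Z$ are nonnegative, and $o_{mxt}=0$ for rows in no block. Write $V_{mh}(s)=\sum_a\pi_h(a\mid s)v_{m,hsa}$, $V_{mH}=0$ and $U=H\max_x|\beta_x|$. Maximize $\sum_j\omega_jZ_j$ subject to

$$\begin{aligned}
&\textstyle\sum_{f,t}e_{mft}=1,\qquad \sum_me_{mft}=1,\\
&o_{mxt}\le y_B,\qquad o_{mxt}\le\textstyle\sum_{m'<m}e_{m'ft}+\sum_{t'\ne t}e_{mft'}\qquad(x\in B\in\mathcal B_f),\\
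&v_{mx}\le\delta_x(t)+(P_x^t)^\top V_{m,h+1}+Uo_{mxt},\\
&(1+\varepsilon)Z\le d_0^\top V_{m0}.
\end{aligned}\tag{8}$$

**Proposition 4 (Budgeted selection).** *Program (8) has size polynomial in the input and $1/\varepsilon$. Its optimal set $\widehat K$ satisfies*

$$\sum_j\omega_jG_j(\widehat K)\ge\frac1\alpha\max_{|K|\le k}\sum_j\omega_jG_j(K).$$

*Here $\alpha=1+\varepsilon$ if $F=1$. Under (3), one may take $\alpha=(1+\varepsilon)F\kappa^{H-1}$ for every $F$.*

The smaller program of Anonymous (2027) has the guarantee $\alpha=\chi^{H-1}$. Both are mixed-integer programs, and we do not claim that (8) can be solved in polynomial time.

### 5.2 How informative can a certificate be?

For the continuous gain, Anonymous (2027) places the worst ratio $G/\mathcal L$ between $\kappa^{H-1}$ and $\chi^{H-1}$. The upper value is the true one, so a new certificate was necessary.

**Proposition 5 (Exact factor of Global Balance).** *For every $\chi>1$ and $H\ge2$, some one-factor instance satisfying (3) has $G(K)=\chi^{H-1}\mathcal L(K)>0$.*

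Say that an algorithm *certifies $G$ within $\alpha$* if, on every instance satisfying (3), it returns $\Lambda$ with $\Lambda\le G(K)\le\alpha\Lambda$. Let $n$ be the input length.

**Theorem 6 (Optimal horizon rates).** *Assume $\mathrm P\ne\mathrm{NP}$. Fix a rational $\chi>1$ and constants $b\ge1$ and $C\ge0$.*

*(i) If $b<(1+\chi)/2$, no polynomial-time algorithm certifies $G$ within $n^Cb^H$.*

*(ii) If $b<\chi$, no polynomial-time algorithm certifies $G^{\rm bin}$ within $n^Cb^H$.*

*(iii) If $b<\chi$, then for every sufficiently large fixed $H$, no polynomial-time algorithm certifies $G$ within $b^H$.*

*All three statements hold with one action and at most two successors per row.*

Part (i) shows that the base of the second term in (7) is optimal. Part (iii) shows that the base of the first term is optimal among bounds independent of $F$. Only part (iii) uses the Unique Games theorem.

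## 6 Conclusion

Face peeling certifies the continuous recoupling gain at exponential rate $(1+\chi)/2$, the best rate possible in polynomial time unless P = NP. Some dependence on the number of factors must accompany this rate. We have not determined whether that dependence can be sublinear.

## References

Anonymous. Auditing rectangularization in robust MDPs: Selective recoupling of shared transition uncertainty. Submission to ICLR, 2027.

S. Arora, C. Lund, R. Motwani, M. Sudan, and M. Szegedy. Proof verification and the hardness of approximation problems. *J. ACM*, 1998.

P. Austrin, V. Guruswami, and J. Håstad. $(2+\varepsilon)$-Sat is NP-hard. *SIAM J. Comput.*, 2017.

M. Bodirsky and H. Chen. Peek arc consistency. *Theoret. Comput. Sci.*, 2010.

H. Chen, V. Dalmau, and B. Grußien. Arc consistency and friends. *J. Logic Comput.*, 2013.

R. Debruyne and C. Bessière. Some practicable filtering techniques for the constraint satisfaction problem. *IJCAI*, 1997.

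L. Heck, T. Quatmann, J. Spel, J.-P. Katoen, and S. Junges. Generalized parameter lifting: Finer abstractions for parametric Markov chains. *ATVA*, 2025.

G. Iyengar. Robust dynamic programming. *Math. Oper. Res.*, 2005.

S. Khot, G. Kindler, E. Mossel, and R. O'Donnell. Optimal inapproximability results for MAX-CUT and other 2-variable CSPs? *SIAM J. Comput.*, 2007.

P. Martin and D. Shmoys. A new approach to computing optimal schedules for the job-shop scheduling problem. *IPCO*, 1996.

D. Matula and L. Beck. Smallest-last ordering and clustering and graph coloring algorithms. *J. ACM*, 1983.

E. Mossel, R. O'Donnell, and K. Oleszkiewicz. Noise stability of functions with low influences: Invariance and optimality. *Ann. of Math.*, 2010.

A. Nilim and L. El Ghaoui. Robust control of Markov decision processes with uncertain transition matrices. *Oper. Res.*, 2005.

OpenAI. The Unique Games Theorem. Preprint, github.com/openai/math, September 2026.

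T. Quatmann, C. Dehnert, N. Jansen, S. Junges, and J.-P. Katoen. Parameter synthesis for Markov models: Faster than ever. *ATVA*, 2016.

R. Raz. A parallel repetition theorem. *SIAM J. Comput.*, 1998.

W. Wiesemann, D. Kuhn, and B. Rustem. Robust Markov decision processes. *Math. Oper. Res.*, 2013.

---

**Appendix outline.** Appendix A proves the certificate and selection guarantees. Appendix B proves the lower bounds.

## A Proofs for Face Peeling

**Proof of Lemma 1.** *Step 1 (a coherent midpoint).* Choose minimizing arrays $z^1,\dots,z^{2F}$, one for each face. At every row put

$$z_x^-=\min_iz_x^i,\qquad z_x^+=\max_iz_x^i,\qquad \hat z_x=\tfrac12(z_x^-+z_x^+).$$

If $x\in R_f$, all $z_x^i$ lie in $[\theta_f^-,\theta_f^+]$, and the two faces of factor $f$ attain both ends. Hence $\hat z_x=(\theta_f^-+\theta_f^+)/2$ throughout $R_f$, and $\hat z$ is coherent.

*Step 2 (occupancies).* Fix $x$ and $s'$. Let $p$ be the smaller of the values of $P_x^t(s')$ at $t=z_x^-$ and $t=z_x^+$. By (3), the larger is at most $\chi p$. Since $P_x^t(s')$ is affine in $t$,

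$$P_x^{\hat z_x}(s')\le\kappa p\le\kappa P_x^{z_x^i}(s')\qquad\text{for every }i.$$

Multiplying along prefixes and summing gives $d_x^{\hat z}\le\kappa^{H-1}d_x^{z^i}$ for all $x$ and all $i$.

*Step 3 (defects).* The values $z_x^-$ and $z_x^+$ are attained at two distinct indices. If they are equal, any two indices serve. Since $\delta_x$ is affine and nonnegative, $\delta_x(\hat z_x)\le\frac12\sum_i\delta_x(z_x^i)$. By (1) and Step 2,

$$G(K)\le D(\hat z)\le\frac12\sum_i\sum_xd_x^{\hat z}\delta_x(z_x^i)\le\frac{\kappa^{H-1}}2\sum_iD(z^i).\qquad\square$$

**Proof of Lemma 2.** Round $t\in[0,1]$ to $t'\in\Theta$, downward if $t\le1/2$ and upward otherwise. In both cases,

$$t'\le(1+2/N)t,\qquad 1-t'\le(1+2/N)(1-t).$$

So every nonnegative affine function on $[0,1]$ grows by a factor of at most $1+2/N$.

Round all entries of an optimal coherent array in this way. Equal entries stay equal, so coherence is preserved. In the prefix expansion of (1), each term is a product of at most $H$ nonnegative affine functions. Thus $D$ grows by a factor of at most $(1+2/N)^H\le\exp(\varepsilon/2)\le1+\varepsilon$. $\square$

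**Proof of Theorem 3.** *Step 1 (running time).* Every round but the last shortens an interval by $1/N$. There are therefore at most $FN+1$ rounds, each with $2F$ passes. The slopes $\beta_x$ need one further backward pass, and the masses $\lambda_x$ need one forward pass. All numbers have polynomial bit length.

*Step 2 (validity).* Take the array $z$ of Lemma 2, with factor vector $\theta\in\Theta^F$. The point $\theta$ starts in the box and stays there until it lies on a chosen face. This eventually happens, because the last chosen face is the whole box. The array $z$ is feasible for the probe of that face, so

$$M(K)\le D(z)\le(1+\varepsilon)G(K).$$

Also $\mathcal L(K)\le G(K)$, since $\lambda_x\le d_x^{z'}$ for every array $z'$. Hence $\mathcal L^\sharp(K)\le G(K)$.

*Step 3 (accuracy).* If $F=1$, every array feasible for a face is coherent. Thus $G(K)\le M(K)$, which proves (i).

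For (ii), apply Lemma 1 to the box of a round that recorded $M(K)$. All its faces have value at most $M(K)$, so

$$G(K)\le F\kappa^{H-1}M(K).$$

Together with (4), this gives (7). $\square$

**Proof of Proposition 4.** Fix $K$ and one policy. We show that the largest feasible $Z$ lies between $M(K)/(1+\varepsilon)$ and $G(K)$.

*Step 1 (upper bound).* Take a feasible solution and the array $z$ of Lemma 2, with factor vector $\theta\in\Theta^F$. Let $m$ be the first round that deletes a pair of the form $(f,\theta_f)$. No such pair was deleted earlier, and round $m$ deletes no pair $(f,t)$ with $t\ne\theta_f$. Hence $o_{m,x,z_x}=0$ on selected rows. It also vanishes on all other rows. Backward induction in (8) gives

$$(1+\varepsilon)Z\le d_0^\top V_{m0}\le D(z)\le(1+\varepsilon)G(K).$$

*Step 2 (lower bound).* List first the pairs $(f,t)$ defining the faces chosen by peeling, in order, and then all remaining pairs. This defines $e$. Set each $o_{mxt}$ to its largest allowed value, which is $0$ or $1$. In a peeling round, let $v_m$ be the solution of (5) for the chosen face. In later rounds, reuse the solution for the last face.

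These values lie in $[0,U]$, so the third line of (8) holds when $o_{mxt}=1$. When $o_{mxt}=0$, the value $t$ belongs to the interval $I_x$ of the face in use. For later rounds, this is because the last face is the entire last box. The third line then follows from (5). Every chosen face has value at least $M(K)$, so $Z=M(K)/(1+\varepsilon)$ is feasible.

*Step 3 (selection).* Step 3 of the preceding proof gives $M(K)/(1+\varepsilon)\ge G(K)/\alpha$. So the optimum of (8) is at least $\alpha^{-1}\max_{|K|\le k}\sum_j\omega_jG_j(K)$. By Step 1, it is at most $\sum_j\omega_jG_j(\widehat K)$. $\square$

## B Proofs of Optimality

Put $c=\chi-1$ and $p=1/(1+\chi)$. A *literal* is $\theta_f$ or $1-\theta_f$. The next construction extends the two-chain example of Anonymous (2027).

**Lemma 7 (Realization).** *Let $w_j\ge0$ sum to one. Let $\ell_{j0}$ be literals, and let $\ell_{j1},\dots,\ell_{j,H-1}$ be literals or constants in $\{0,1\}$. There is a one-action instance of polynomial size, satisfying (3) and having at most two successors per row, whose coherent arrays obey*

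$$D(\theta)=cp^H\sum_jw_j\,\ell_{j0}\prod_{t=1}^{H-1}(1+c\ell_{jt}).\tag{9}$$

**Proof.** Start in chain $j$ with probability $w_j$. For $1\le t\le H-1$, its $t$th transition continues with probability $p(1+c\ell_{jt})$. Otherwise it enters a deterministic path with terminal loss $\chi p$. The last transition gives terminal loss zero with probability $p(1+c\ell_{j0})$ and terminal loss one otherwise. There are no running losses. The rows involving $\theta_f$ form the single block of pool $f$, and all blocks are selected.

Every endpoint of a chain row has probabilities $p$ and $\chi p$, so (3) holds. By backward induction, every nonterminal state has released value $\chi p$. Hence only the last row of each chain has a nonzero slope, and its defect is $cp\,\ell_{j0}$. Now apply (1). $\square$

**Proof of Proposition 5.** Apply Lemma 7 with two terms and $w_1=H\chi^{H-1}w_2$ to obtain

$$D(\theta)=cp^H\big[w_1(1-\theta)+w_2\,\theta(1+c\theta)^{H-1}\big].$$

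On $[0,1]$, the derivative of $\theta(1+c\theta)^{H-1}$ is at most $H\chi^{H-1}$. So $D$ is nonincreasing, and $G=D(1)=cp^Hw_2\chi^{H-1}$. The two last rows have masses $w_jp^{H-1}$ and opposite slopes of magnitude $cp$. Thus $\mathcal L=cp^Hw_2$. $\square$

### B.1 Growing horizon

A Label Cover instance is a bipartite graph with an alphabet $\Sigma_w$ at each vertex $w$ and a map $\psi_{uv}:\Sigma_u\to\Sigma_v$ on each edge. A labeling $\sigma$ satisfies $uv$ if $\psi_{uv}(\sigma(u))=\sigma(v)$. The *value* is the largest fraction of edges satisfied by one labeling. For every $\eta>0$, there are fixed alphabets for which distinguishing value $1$ from value at most $\eta$ is NP-hard (Arora et al., 1998; Raz, 1998).

**Proof of Theorem 6(i) and (ii).** Choose an integer $q\ge2$ with $\kappa^q>\chi b^q$ for (i), or with $\chi^q>\chi b^q$ for (ii). Take Label Cover with $\eta=1/q^2$ and no isolated vertices.

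*Step 1 (tests).* For every vertex $w$ and $A\subseteq\Sigma_w$, introduce a literal $[w,A]$. Use one factor for each complementary pair, so that $[w,A^c]=1-[w,A]$. Form the following *tests* $(\ell_0;\ell_1,\dots,\ell_q)$:

- $\big([w,A];[w,A^c\cup\{a_1\}],\dots,[w,A^c\cup\{a_q\}]\big)$, for distinct $a_1,\dots,a_q\in A$;
- $\big([u,A];[v,B],\dots,[v,B]\big)$, for each edge $uv$ and sets with $\psi_{uv}(A)\cap B=\varnothing$.

Their number $m$ is polynomial and is at least the number of edges.

*Step 2 (satisfiable instances).* Given a labeling $\sigma$ satisfying all edges, set $[w,A]=\mathbf 1\{\sigma(w)\in A\}$. In every test with $\ell_0=1$, at most one of $\ell_1,\dots,\ell_q$ equals one.

*Step 3 (instances of small value).* We claim that if the value is at most $1/q^2$, every binary assignment makes all literals of some test equal to one. Suppose an assignment does not. For each $w$, choose an inclusion-minimal $A_w$ with $[w,A_w]=1$. Such a set exists by complementation.

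Minimality gives $[w,A_w^c\cup\{a\}]=1$ for all $a\in A_w$. The first kind of test therefore forces $|A_w|<q$. The second kind forces $\psi_{uv}(A_u)\cap A_v\ne\varnothing$ on every edge. Independent uniform labels from the sets $A_w$ then satisfy each edge with probability above $1/q^2$, a contradiction.

*Step 4 (amplification).* Set $H=qm+1$. Repeating literals in Lemma 7 realizes

$$\frac{D(\theta)}{cp^H}=\frac1m\sum_{\rm tests}\ell_0\prod_{t=1}^q(1+c\ell_t)^m$$

with input length $n=m^{O(1)}$. In the satisfiable case, Step 2 gives $G\le G^{\rm bin}\le cp^H\chi^m$.

In the other case, Step 3 gives $G^{\rm bin}\ge cp^H\chi^{qm}/m$. For continuous $\theta$, apply Step 3 to a nearest binary vector. Some test then has all its literals at least $1/2$ under $\theta$. Hence $G\ge cp^H\kappa^{qm}/(2m)$.

The two cases differ by a factor of at least $(\kappa^q/\chi)^m/(2m)$ for $G$, and at least $(\chi^q/\chi)^m/m$ for $G^{\rm bin}$. By the choice of $q$, the relevant factor exceeds $n^Cb^{qm+1}$ for all large $m$. The proposed algorithm would therefore distinguish the cases. $\square$

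### B.2 Fixed horizon

We use two external results.

**Unique Games** (OpenAI, 2026, Theorem 1.1). For every $\zeta\in(0,1/2)$, there is a fixed alphabet $\Sigma$ with the following property. For Label Cover instances whose maps are permutations of $\Sigma$, distinguishing value at least $1-\zeta$ from value at most $\zeta$ is NP-hard.

**Noise stability** (Mossel et al., 2010, Theorem 4.4). Give $2^\Sigma$ the product measure of bias $\gamma\in(0,1)$, and expand functions in its orthonormal product basis. Write

$$\mathrm{Inf}_a^{\le d}(g)=\sum_{S\ni a,\ |S|\le d}\hat g(S)^2,\qquad \mathrm{Stab}_r(g)=\sum_Sr^{|S|}\hat g(S)^2.$$

For all $\gamma,r\in(0,1)$ and $\eta>0$, there are $d$ and $\tau>0$, independent of $\Sigma$, such that every $g:2^\Sigma\to[0,1]$ with $\max_a\mathrm{Inf}_a^{\le d}(g)\le\tau$ satisfies

$$\mathrm{Stab}_r(g)\le(\mathbb Eg)^{2/(1+r)}+\eta.\tag{10}$$

The cited theorem has the stability of a Gaussian half-space of measure $\mathbb Eg$ as its first term. Gaussian hypercontractivity bounds that quantity by the power shown here.

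**Proof of Theorem 6(iii).** *Step 1 (the test).* Choose rational $\rho,\xi\in(0,1)$ such that

$$\chi-c\xi>b\,\big(1+c(1-\rho)\big).\tag{11}$$

Put $r=\sqrt\rho$, and choose $\mu\in(0,1/2]$ with $\mu^{2/(1+r)}\le\xi\mu/2$. These constants do not depend on the horizon.

Write $h=H-1$. Let $m=O(h)$ be the least integer with $\rho^m\le\chi^{-h}$. For $0\le i\le m$, let $\mathbb E_i$ denote expectation over $A\subseteq\Sigma$ with bias $\gamma_i=(1-\chi^{-h})\rho^i$. A *thinning* $A'$ of $A$ keeps each element independently with probability $\rho$. Set $Tg(A)=\mathbb E\,g(A')$. For functions $g_0,\dots,g_m:2^\Sigma\to[0,1]$, define

$$\Psi(g_0,\dots,g_m)=\chi^h\,\mathbb E_0[1-g_0]+\chi^h\,\mathbb E_mg_m+\sum_{i<m}\mathbb E_i\big[g_i\,(\chi-c\,Tg_{i+1})^h\big].$$

Choose $d$ and $\tau$ so that (10) holds with $\eta=\xi\mu/2$ at all biases $\gamma_0,\dots,\gamma_m$. Influences of a function with index $i$ are always taken at bias $\gamma_i$.

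*Step 2 (small influences force a large cost).* Suppose $\mathrm{Inf}_a^{\le d}(g_i)\le\tau$ for all $a$ and $i$. We claim that

$$\Psi\ge\mu(\chi-c\xi)^h.\tag{12}$$

If $\mathbb E_0g_0<\mu$ or $\mathbb E_mg_m\ge\mu$, one of the first two terms suffices. Otherwise some $i$ has $\mathbb E_ig_i\ge\mu>\mathbb E_{i+1}g_{i+1}$. Put $g=\mu g_i/\mathbb E_ig_i$. Then $0\le g\le g_i$, the mean of $g$ is $\mu$, and its influences are no larger than those of $g_i$.

Let $\phi_a^i(A)=(\mathbf 1\{a\in A\}-\gamma_i)/\sqrt{\gamma_i(1-\gamma_i)}$. Direct calculation gives $T\phi_a^{i+1}=r_i\phi_a^i$, where

$$r_i^2=\frac{\rho(1-\gamma_i)}{1-\rho\gamma_i}\le r^2.$$

Thinning acts independently on coordinates, so $T\phi_S^{i+1}=r_i^{|S|}\phi_S^i$ for the product basis. Cauchy–Schwarz and (10) give

$$\mathbb E_i[g\,Tg_{i+1}]\le\sqrt{\mathrm{Stab}_r(g)\,\mathrm{Stab}_r(g_{i+1})}\le\xi\mu.$$

Jensen's inequality with the density $g/\mu$ now yields $\mathbb E_i[g(\chi-cTg_{i+1})^h]\ge\mu(\chi-c\xi)^h$. This proves (12).

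*Step 3 (the instance).* Take a Unique Games instance with

$$\zeta<\min\Big\{\frac{\tau^2}{8d(m+1)},\ \frac1{H\chi^h}\Big\}.$$

Introduce a factor $\theta_{v,i}(A)$ for each right vertex $v$, index $i$ and set $A\subseteq\Sigma$. Sample a left vertex $u$ in proportion to its degree, so that a uniform neighbor $v\sim u$ gives a uniform edge. Put

$$g_{u,i}(A)=\mathbb E_{v\sim u}\,\theta_{v,i}(\psi_{uv}(A)),\qquad \overline\Psi(\theta)=\mathbb E_u\Psi(g_{u,0},\dots,g_{u,m}).$$

Draw independent neighbors $v_0,\dots,v_h$ of $u$, a set $A$ of bias $\gamma_i$, and independent thinnings $A_1,\dots,A_h$ of $A$. The $i$th summand of $\overline\Psi$ is the expectation of

$$\theta_{v_0,i}(\psi_{uv_0}(A))\prod_{t=1}^h\Big(1+c\big[1-\theta_{v_t,i+1}(\psi_{uv_t}(A_t))\big]\Big).\tag{13}$$

This is a term of the form in (9). The first two terms of $\overline\Psi$ also have that form, with $\ell_{j1}=\dots=\ell_{jh}=1$. Since $h$ and $\Sigma$ are fixed, there are polynomially many terms, all with rational weights. Lemma 7 realizes $D=cp^H\,\overline\Psi/(m+2)$.

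*Step 4 (completeness).* Suppose $\sigma$ satisfies at least a $1-\zeta$ fraction of the edges. Set $\theta_{v,i}(A)=\mathbf 1\{\sigma(v)\in A\}$. The first two terms of $\overline\Psi$ are at most one each.

In (13), some sampled edge is unsatisfied with probability at most $H\zeta$. That event contributes at most $H\zeta\chi^h\le1$. Otherwise (13) equals

$$\mathbf 1\{\sigma(u)\in A\}\prod_{t=1}^h\big(1+c\,\mathbf 1\{\sigma(u)\notin A_t\}\big),$$

whose expectation is at most $(1+c(1-\rho))^h$. Therefore

$$\min_\theta\overline\Psi(\theta)\le(2m+2)\big(1+c(1-\rho)\big)^h.\tag{14}$$

*Step 5 (soundness).* Suppose the value is at most $\zeta$, and fix any $\theta$. Call $u$ *influential* if $\mathrm{Inf}_a^{\le d}(g_{u,i})>\tau$ for some $a$ and $i$, and give it such a label $a$. Influences are convex in the function and at most one. So at least a $\tau/2$ fraction of the neighbors $v$ of an influential $u$ have $\mathrm{Inf}^{\le d}_{\psi_{uv}(a)}(\theta_{v,i})\ge\tau/2$.

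For each $v$, list the labels whose degree-$d$ influence on some $\theta_{v,i}$ is at least $\tau/2$. These influences sum to at most $d$ for each function, so the list has at most $2d(m+1)/\tau$ entries. Label $v$ uniformly from its list, or arbitrarily if the list is empty.

If influential vertices had probability at least $1/2$, this labeling would satisfy an expected fraction of at least $\tau^2/(8d(m+1))>\zeta$ of the edges. Hence they have probability below $1/2$, and (12) gives

$$\overline\Psi(\theta)\ge\tfrac\mu2(\chi-c\xi)^h.\tag{15}$$

By (11) and $m=O(h)$, the ratio of the bounds (15) and (14) exceeds $b^{h+1}$ for all large $h$. At any such fixed horizon, certifying $G$ within $b^H$ would distinguish the two cases. $\square$
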